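# On the Complexity of Quantifying Graph De-anonymizability: Hardness and Completeness

Claude

*Autonomous unpublished manuscript*

***Abstract*—De-anonymizability quantification asks how many users of a given graph an optimal structure-based attack can re-identify. We determine the worst-case complexity of this task in the edge-sampling model. The sampling probabilities are fixed positive rationals, not both 1, and the targets are a fixed fraction $\theta\in(0,1)$ of the users, those of highest degree. We show that estimating the de-anonymizable fraction of the targets, to any fixed additive error below $1/2$, is polynomial-time equivalent to the complete problems of $\mathsf{SZK_L}$, the logarithmic-space version of statistical zero knowledge. Without sampling noise, the same quantity is computable in quasi-polynomial time. The hardness holds for an extreme gap. For every fixed $\varepsilon>0$, it is $\mathsf{SZK_L}$-hard to distinguish $n$-user graphs in which all targets can be de-anonymized without seeds from graphs in which any attack with $\Lambda$ seeds recovers at most $(\Lambda+1)n^{\varepsilon}$ users in expectation. Under the Learning With Errors assumption, the same gap is hard for graphs that do not depend on the sampling probabilities. This also yields graphs whose targets are all de-anonymizable in principle, but on which every efficient attack fails.**

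## I. Introduction

Anonymized graph data can often be re-identified from structure alone, by aligning them with an auxiliary graph on the same users [2]. An owner who plans to share a graph would therefore like to know how vulnerable it is. *De-anonymizability quantification* [1], [3]–[5] seeks a method that takes the graph as input and reports how many users the best De-Anonymization (DA) attack can recover. Ji et al. [1] refined this goal to *Relative De-anonymizability* (RD), in which the targets are the users of highest degree. They derived sufficient conditions, with and without seeds, and evaluated them on real datasets.

Later work found sharp thresholds for graphs drawn from random models [6]–[10]. A data owner, however, holds one particular graph, which need not follow any model. Can the vulnerability of a given graph be computed, even roughly? The NP-hardness of graph matching does not answer this question. It concerns one optimization problem on adversarial pairs of graphs, whereas vulnerability concerns the best of all attacks under random noise.

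**Contributions.** We answer the question for every fixed $\theta\in(0,1)$ and all fixed rational sampling probabilities $s_a,s_u\in(0,1]$ that are not both 1.

1) We prove that it is $\mathsf{SZK_L}$-hard to distinguish the following two cases (Theorem 3). In the first, a seed-free attack that does not know the underlying graph recovers all of the top $\theta n$ users with high probability. In the second, an unbounded attack that knows the underlying graph and has $\Lambda$ seeds recovers at most $(\Lambda+1)n^\varepsilon$ users in expectation. Hence an efficient quantification that is accurate to a factor $n^{1-\varepsilon}$ on all graphs would solve quadratic residuosity and decisional Diffie–Hellman.

2) We prove a matching upper bound (Theorem 4). The gap version of RD quantification is $\mathsf{SZK_L}$-complete, and estimation to a fixed additive error below $1/2$ is equivalent to it. The gap problem is therefore not NP-hard under Karp reductions unless the polynomial hierarchy collapses.

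3) Under the Learning With Errors (LWE) assumption, we obtain the same gap with graphs that do not depend on $s_a$ and $s_u$ (Theorem 5). We also obtain graphs on which all targets are de-anonymizable but no efficient attack succeeds, even when given the underlying graph.

These are results about constructed graphs. They rule out a general quantification method, and make no claim that a particular real dataset is hard.

Section II reviews related work and Section III gives the model. Section IV turns small gadgets into graph data. Sections V and VI prove hardness and completeness. Section VII treats all sampling probabilities at once, and Section VIII concludes.

## II. Related Work

### A. De-anonymizability Quantification

Pedarsani and Grossglauser [3] introduced the sampling model with an Erdős–Rényi underlying graph. Ji et al. extended the analysis to general degree sequences [4], to seeds [5], and to high-degree targets [1]. For Erdős–Rényi graphs, sharp recovery thresholds were found in [6], [7], and the optimal recoverable fraction was studied in [8]. Rácz and Sridhar [9] gave sufficient conditions for inhomogeneous random graphs. Vassaux [10] gave a general lower bound on the alignable set and showed that it is essentially sharp for a broad class of sparse random models. None of these works addresses the complexity of computing the optimum for a given graph.

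### B. Hardness of Graph Matching

The closest result that we know is due to O'Donnell et al. [11]. Under Feige's random 3XOR hypothesis, they show that nearly isomorphic pairs of graphs cannot be efficiently distinguished from pairs that are far from isomorphic. Their result concerns edge overlap under noise chosen by the reduction. Ours concerns the identifiability of users under independent sampling. For correlated Erdős–Rényi graphs, lower bounds are known against low-degree algorithms [12]. Without noise, graph isomorphism is solvable in quasi-polynomial time [13].

### C. Zero Knowledge and Noisy Channels

Statistical Difference [14] and Entropy Difference [15] are complete for statistical zero knowledge. Dvir et al. [16] introduced $\mathsf{SZK_L}$, showed that it contains most of the known natural problems of the full class, and suggested looking for combinatorial complete problems. RD quantification is such a problem. Berman et al. [17] related other distances to entropy differences, which is in the spirit of Theorem 4(ii).

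Our constructions use several known tools:

- Linear equations are encoded as in Cai, Fürer and Immerman [18].
- The use of threshold secret sharing [19] to turn independent erasures into all-or-nothing erasures comes from cryptography with one-way communication [20].
- Computations are hidden using Barrington's programs [21] and Kilian's randomization [22].
- Section VII uses the idea of Goldreich and Goldwasser [23] that noise hides a point close to a lattice but not a distant one.

The main new ingredients are an erasure gadget that is symmetric in all of its terminals, and a subcritical percolation network that makes the sampling noise choose the random input of a computation.

## III. System Model, Definitions, and Preliminaries

### A. Data Model

We use the sampling model of [1], [3], with the underlying graph $G=(V,E)$, $V=[n]$, as a fixed input. The anonymized graph $G^a$ keeps each edge with probability $s_a$ and renames the users by a uniform permutation $\pi_a$. The auxiliary graph $G^u$ is obtained in the same way, with $s_u$ and $\pi_u$. All choices are independent. Renaming both graphs ensures that only structure can be used.

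A *seed set* $S\subseteq V$, of size $\Lambda$, may depend on $G$ but is fixed before sampling. An *attack* receives $G^a$, $G^u$ and the pairs $(\pi_a(i),\pi_u(i))$ for $i\in S$. It outputs a map $\sigma:[n]\to[n]$, not necessarily injective. User $i$ is *de-anonymized* if $\sigma(\pi_a(i))=\pi_u(i)$. Unless stated otherwise, attacks are computationally unbounded and may depend on $G$ and $S$.

### B. Relative De-anonymizability

Fix a rational $\theta\in(0,1)$. Let $V_\theta$ be the $\lceil\theta n\rceil$ users of highest degree in $G$, with ties broken by index.

**Definition III.1 (RD).** *$\mathrm{RD}_\theta(G,S)$ is the maximum, over all attacks, of the expected fraction of $V_\theta$ that is de-anonymized. We write $\mathrm{RD}_\theta(G)$ when $S=\emptyset$. Gap-RD is the problem of distinguishing $\mathrm{RD}_\theta(G,S)\ge 2/3$ from $\mathrm{RD}_\theta(G,S)\le 1/9$, given $G$ and $S$.*

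**Definition III.2 (Exposed and protected graphs).** *$G$ is* exposed *if some seed-free attack de-anonymizes all of $V_\theta$ with probability at least $1-1/n$. It is* $\varepsilon$-protected *if, for every seed set, every attack de-anonymizes at most $(\Lambda+1)n^\varepsilon$ users of $V$ in expectation.*

If $s_a=s_u=1$, a seed-free attack learns exactly the orbit of each user under $\mathrm{Aut}(G)$. Then $\mathrm{RD}_\theta(G)$ is the average of $1/|\mathrm{orbit}(i)|$ over $i\in V_\theta$, which is computable in quasi-polynomial time [13]. With seeds, one uses the subgroup that fixes each seed. From now on, $s:=\min\{s_a,s_u\}\in(0,1)$.

### C. Preliminaries

We write $\Delta$ for total variation distance. We use the standard fact that every atom of $\mathrm{Bin}(N,s)$ is at most $(Ns(1-s))^{-1/2}$.

A *BP sampler* is a list of branching programs, one for each output bit, evaluated on a common uniform input. Given BP samplers for $X_0$ and $X_1$:

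- $\mathrm{SD_{BP}}$ asks whether $\Delta(X_0,X_1)\ge2/3$ (*far*) or $\Delta(X_0,X_1)\le1/3$ (*close*).
- $\mathrm{ED_{BP}}$ asks which has the larger entropy, given that the entropies differ by at least 1.

The class $\mathsf{SZK_L}$ consists of the promise problems having statistical zero-knowledge proofs whose honest verifier and simulator run in logarithmic space.

**Fact 1 ([16], following [14], [15]).** *$\mathrm{SD_{BP}}$ and $\mathrm{ED_{BP}}$ are complete for $\mathsf{SZK_L}$.*

**Fact 2 (Polarization [14]).** *Let $a^2>b$ be constants. In time polynomial in the input and in $\kappa$, two samplers can be transformed so that distance at least $a$ becomes at least $1-2^{-\kappa}$, and distance at most $b$ becomes at most $2^{-\kappa}$.*

This transformation only takes independent copies and selects between samplers by parities of random bits. It therefore preserves BP samplers.

**Fact 3 (Randomized encoding [24]).** *Given branching programs for the output bits of a function $F$, one can construct in polynomial time a function $\hat F(x,r)$ whose output bits each depend on at most four input bits. The value $\hat F(x,r)$ determines $F(x)$, and its law for uniform $r$ depends only on $F(x)$.*

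**Fact 4 ([21]).** *Every Boolean function of four bits is computed by a constant-length* program
$$g_0,\ \tau_1^{x_{i(1)}},\ g_1,\ \dots,\ \tau_j^{x_{i(j)}},\ g_j\qquad(j\ge1)$$
*of permutations of $[5]$, with $\tau_r^2=\mathrm{id}$. Applied in this order, they compose to the identity if the value is 0, and to a fixed 5-cycle otherwise.*

To obtain this form, write each of Barrington's instructions as a constant times $g^{x_i}$, and factor $g$ into transpositions.

## IV. From Gadgets to Graph Data

### A. Gadgets

A *structure* is a finite set with a list of named relations of arity at most three. Isomorphisms must preserve each named relation.

**Definition IV.1 (Gadget).** *A gadget $(\mathcal S,Y_0,Y_1)$ is a structure with two sets of marked elements. Its size is the length of its description. To form the* view *of $b\in\{0,1\}$ at rate $s$, keep each mark of $Y_b$ independently with probability $s$, and take the isomorphism class of $\mathcal S$ with the surviving marks. Let $\nu_b$ be the law of this view. The gadget is* $k$-revealing *if $\Delta(\nu_0,\nu_1)\ge1-2^{-k}$, and* $k$-hiding *if $\Delta(\nu_0,\nu_1)\le1/k$.*

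We represent a homogeneous linear system over a prime field $\mathbb F_q$ as a structure, following [18]. First, introduce variables for partial sums, so that each equation has at most three variables. Give each variable $v$ a *fibre* $\{v\}\times\mathbb F_q$, with the successor relation $(v,a)\to(v,a+1)$. Represent each equation by the tuples of fibre points that satisfy it.

Translation by any solution is an automorphism. Conversely, suppose an observer of an isomorphic copy can tell which variable and equation each fibre and tuple belongs to. The observer can choose one point in each fibre so that all equations hold, and use these points as origins. This recovers the true coordinates up to translation by an unknown solution.

### B. The Graph

**Theorem 1.** *Fix $\theta\in(0,1)$, $\varepsilon>0$ and a positive integer $C$. There is a polynomial-time algorithm, independent of $s_a$ and $s_u$, that maps $k$ (in unary) and a gadget of size at most $k^C$ to a graph $G$ whose order depends only on $k$. For each $s\in(0,1)$ and all sufficiently large $k$:*

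*(i) If the gadget is $k$-revealing at rate $s$, then $G$ is exposed, by an attack that does not depend on $G$.*

*(ii) If the gadget is $k$-hiding at rate $s$, then $G$ is $\varepsilon$-protected.*

*Proof:* We first assume $s_a=s_u=s$. Put
$$C'=5(C+3)+2,\qquad c=\lceil(C'+1)/\varepsilon\rceil,\qquad \ell=\lceil c\log_2k\rceil .$$
Let $\mathcal S^*$ consist of $\ell$ disjoint copies of $\mathcal S$, each tagged by its own unary relation. For a *name* $w\in\{0,1\}^\ell$, let $Y^w$ mark the $j$th copy with $Y_{w_j}$.

*Construction.* Form a vertex-coloured graph $Q$ with the following parts:

- One vertex for each element of $\mathcal S^*$, all of one colour.
- For each tuple $(v_1,\dots,v_j)$ of each relation $\rho$, a path of $j$ new vertices. The $i$th has colour $(\rho,i)$ and is adjacent to $v_i$.
- A path that spells the description of the gadget in three reserved colours (start, 0 and 1).
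- *Anchors* $(i,\beta,j)\in[k]\times\{0,1\}\times[k]$, each with its own colour.
- A *root*, with its own colour, adjacent to all other vertices.

Number the colours $1,2,\dots$ by a fixed rule, with the reserved colours first. For large $k$, the numbers of vertices and of colours are at most $v:=k^{C+3}$. Put
$$W=kv^3,\qquad n_0=2v^2W,\qquad n_1=\lceil2/(1-\theta)\rceil\, n_0 .$$
The *block* $G_w$ is built on the vertices of $Q$, called *core* vertices, in three steps.

1. Replace each edge of $Q$ by $k$ paths of length two. Add pendant leaves until each core vertex of colour $i$ has exactly $iW$ neighbours. Add isolated vertices until there are $n_0$ vertices. All vertices added in this step are *helpers*.
2. Add a clique of $n_1$ *payload* vertices, indexed by distinct strings $p\in\{0,1\}^k$. Join $p$ to the anchors $(i,p_i,j)$ for all $i,j\in[k]$.
3. Join the root by a single edge to each element of $Y^w$.

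Only step 3 depends on $w$. Let $G$ be the disjoint union of all $2^\ell$ blocks. A block has $g=n_0+n_1\le k^{C'}$ vertices for large $k$. Thus $n=2^\ell g$ is polynomial in $k$, and $n$ determines $k$.

More than a $\theta$ fraction of the users are payload vertices, and they have degree at least $n_0$. Every user that is neither a payload vertex nor an anchor has degree below $n_0$. Hence $V_\theta$ contains only payload vertices and anchors.

*Part (i).* By Hoeffding's inequality and a union bound, the following hold in both samples with probability $1-e^{-\Omega(k)}$:

- All core and payload vertices have degree at least 3.
- Each core vertex of colour $i$ keeps $siW\pm sW/3$ edges to helpers.
- Each edge of each copy of $Q$ keeps one of its $k$ paths.
- Each payload vertex keeps, for every $i$, an edge to some anchor $(i,\cdot,\cdot)$.

On this event, the helpers are the vertices of degree at most 2, and the core vertices are the other vertices that have a helper neighbour. Counting helper neighbours gives the colours. Common helper neighbours give the edges of $Q$. Direct edges between core vertices give the surviving marks, and the anchors give the payload indices.

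The attack thus recovers the blocks, the description of the gadget, and the $\ell$ views in each block. It applies the likelihood-ratio test between $\nu_0$ and $\nu_1$ to each view. Each test errs with probability at most $2^{-k}$. So, except with probability $e^{-\Omega(k)}\le1/n$, it learns the name of every block in both samples. It then matches anchors by name and colour, and payload vertices by name and index.

*Part (ii).* Every automorphism of $\mathcal S^*$ extends to an automorphism of the graph built in steps 1 and 2 that fixes the root. Edge sampling of that graph is invariant under automorphisms and independent of the marks. Hence the unlabelled sample of a block can be generated from its $\ell$ views by a random procedure that does not depend on $w$.

Since $\Delta(\nu_0,\nu_1)\le1/k$, there are laws $\nu,\nu_0',\nu_1'$ with $\nu_b=(1-1/k)\nu+(1/k)\nu'_b$. Let each pair $(w,j)$ *leak* independently with probability $1/k$. Draw its view from $\nu'_{w_j}$ if it leaks, and from $\nu$ otherwise. The *pattern* of $w$ is the set of its leaking coordinates together with their values. Given all patterns, the unlabelled block samples are independent, and the law of each depends only on its pattern.

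Give the adversary $G$, $\pi_u$, all patterns, and the restriction of $\pi_a$ to the blocks that contain seeds. Also give it the images under $\pi_a$ of the other blocks, as an unordered family of sets, each tagged with its pattern.

Suppose $r$ unseeded blocks share a pattern. Given all this information and both samples, the bijection between these blocks and their images is uniform. Each of the $rg$ vertices in these images is therefore assigned to the correct block with probability at most $1/r$. So each pattern accounts for at most $g$ de-anonymized users in expectation. The seeded blocks account for at most $\Lambda g$.

At most $(2\ell+1)^{2c}$ patterns have fewer than $2c$ leaks. The expected number of blocks with at least $2c$ leaks is at most $2^\ell(\ell/k)^{2c}=o(1)$. So the expected number of distinct patterns is at most $k$. The expected number of de-anonymized users is at most
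$$(\Lambda+k)g\le(\Lambda+1)k^{C'+1}\le(\Lambda+1)n^\varepsilon ,$$
since $n\ge k^c$. □

### C. Extension: $s_a\ne s_u$

For (i), the attack first subsamples the denser graph down to rate $s$. For (ii), the proof is unchanged if $s_a=s$, since it reveals $\pi_u$ and makes no use of $s_u$. If $s_u=s$, exchange the roles of the two samples. The adversary then knows $\pi_a$ and must guess $\pi_u(i)$. Its guess lies in the image of the correct block with probability at most $1/r$, and the same count applies.

## V. Hardness of RD Quantification

By Theorem 1, it suffices to build a gadget whose view of $b$ behaves like a few samples of a prescribed distribution $f(x,b)$, with $x$ uniform.

The difficulty is that the gadget is deterministic, so $x$ must come from the sampling noise. One would like exactly one of two marks to survive for each bit of $x$. Independent erasures do not provide this: if neither survives the bit is missing, and if both survive the observer can evaluate $f$ at two related inputs. The same obstacle appears in [20], [25].

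We instead let all of $x$ be chosen by one rare event, the appearance of a long path in a subcritical random graph. The edges of that graph are boxes that reveal a whole message or nothing.

### A. Symmetric All-or-Nothing Boxes

**Lemma 1.** *Fix a rational $s\in(0,1)$. Given a set $T$ of $K$* terminals *and rationals $p,\eta\in(0,1)$, one can construct a structure containing $T$, called a* box*, and a set of marks for each* message *$y\in\{0,1\}^T$. The time is polynomial in $K$, $1/\eta$ and the bit lengths of $p$ and $\eta$. The marks are indexed by a set that does not depend on $y$, and the set of surviving indices determines a* status*: open, closed or faulty. Moreover:*

*(i) $\Pr(\text{faulty})\le3\eta$ and $p-4\eta\le\Pr(\text{open})\le p$.*

*(ii) Every permutation of $T$ extends to an automorphism. It sends the marks of $y$ to those of the permuted message, and it permutes the indices in a way that preserves the status.*

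*(iii) The status can be read from an isomorphic copy of the box with its surviving marks. If the box is open, so can the message bit of every terminal.*

*(iv) If the box is closed, an automorphism that fixes every terminal sends the surviving marks of $y$ to the marks of the zero message with the same indices.*

*Proof:* Let $\mu=\lceil K/\eta\rceil$, and let $h$ be the least integer with $s^h\le\eta/(2\mu K^2)$. Choose disjoint sets $A,B\subseteq\mathbb F_q$ with
$$|A|=\lceil\mu s^{-h}\rceil,\qquad |B|=\Big\lceil\frac{|A|^2}{\eta^2s(1-s)}\Big\rceil,$$
where $q$ is the least prime above $|A|+|B|$. Then $\mu\le|A|s^h\le2\mu$, and every atom of $J\sim\mathrm{Bin}(|B|,s)$ is at most $\eta/|A|$. Let $D$ be the least integer with $\Pr(J\ge D)\le p$. Then $\Pr(J\ge D)\ge p-\eta$.

Consider the linear system whose variables are:

- the coefficients of a polynomial $\varphi$ of degree less than $D$;
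- the values $\varphi(\alpha)$ for $\alpha\in A\cup B$;
- shares $u_{t,\alpha,i}$ for $t\in T$, $\alpha\in A$ and $i\in[h]$.

Its equations express the values in terms of the coefficients and require
$$u_{t,\alpha,1}+\dots+u_{t,\alpha,h}=\varphi(\alpha)\qquad(t\in T,\ \alpha\in A).$$

Represent this system as in Section IV-A, splitting the equations in the same way for all terminals. The *role* of a variable or equation is its name with the index $t$ deleted. Use one unary relation for each role of a variable and one relation for each role of an equation. A further relation joins each terminal to the fibres of its own variables.

Mark the point 0 in the fibre of $\varphi(\beta)$ for each $\beta\in B$. In the fibre of $u_{t,\alpha,i}$, mark $y_t$ if $i=1$, and 0 otherwise. Marks are indexed by their fibres.

Let $J$ count the surviving marks indexed by $B$. Call $(t,\alpha)$ *complete* if all $h$ of its marks survive. The box is *faulty* if one of the following occurs:

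- Some terminal has no complete pair. This has probability at most $Ke^{-\mu}\le\eta$.
- Two complete pairs share the same $\alpha$. This has probability at most $K^2|A|s^{2h}\le\eta$.
- $D-|A|<J<D$. This has probability at most $\eta$.

Otherwise the box is *open* if $J\ge D$ and *closed* if $J\le D-|A|$. This gives (i). Since the construction treats all terminals alike, it also gives (ii).

For (iii), the status is clearly visible. Choose origins as in Section IV-A, so that the marks appear shifted by minus some solution, with polynomial $\varphi$. In an open box, the marks indexed by $B$ give at least $D$ values of $\varphi$, which determine it. The observed positions in a complete pair $(t,\alpha)$ sum to $y_t-\varphi(\alpha)$, which then gives $y_t$.

For (iv), require $\varphi(\beta)=0$ for each surviving $\beta\in B$, and $\varphi(\alpha)=y_t$ for each complete $(t,\alpha)$. In a closed box these are at most $D$ conditions at distinct points, so some $\varphi$ satisfies them. Give each share whose mark survives its marked value. An incomplete pair has a free share, which we choose to satisfy its equation. The result is a solution that passes through every surviving mark. Translation by its negative moves all surviving marks to 0. □

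### B. The Percolation Network

Let $f:\{0,1\}^m\times\{0,1\}\to\{0,1\}^{m'}$ have output bits that each depend on at most four inputs. Let $X_b=f(x,b)$ for uniform $x$, and treat $b$ as input number $m+1$. Take a program from Fact 4 for each output bit. Number the variable instructions of all programs as $\tau_r^{x_{i(r)}}$, $r\in[R]$. Given $k$, set
$$L=(m+1)(m+k),\qquad \gamma=\frac1{256k^2L},\qquad M=8\gamma^{-5},$$
$$p=\frac{1-\gamma}{M(m+1)},\qquad \eta=\frac1{3M^3(m+1)},\qquad N=64k\gamma M .$$
A *trial* is the following marked structure.

*Frames.* For each *node* $v\in[M]$ and each $r\in[R]$ there is a *frame* $F_{v,r}$, a copy of $[5]$. Each program also has a start frame and an end frame. Every frame has its own unary relation, and so does every point of a start or end frame.

*Wires.* The constant permutations of each program are placed between frames, as binary relations. The first runs from the start frame to $F_{1,r}$, where $r$ is the program's first instruction. The one between instructions $r$ and $r+1$ runs from $F_{2,r}$ to $F_{1,r+1}$. The last runs from $F_{2,r}$ to the end frame, where $r$ is the program's last instruction.

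*Boxes.* For each pair of nodes $u<v$ and each *label* $j\in\{0,\dots,m\}$ there is a box with parameters $p,\eta$ and terminals $[R]\times[5]\times[5]$. Terminal $(r,a,a')$ is joined to $a\in F_{u,r}$ and to $a'\in F_{v,r}$. Each box has an extra element joined to all of its elements. All boxes use the same relation names, so the structure does not record the labels.

*Marks.* Let $e_1,\dots,e_{m+1}$ be the unit vectors of $\mathbb F_2^{m+1}$, and let $e_0=0$. For the bit $b$, give the box $(u,v,j)$ the vector
$$\xi=e_j+b\,\mathbf 1[2\in\{u,v\}]\,e_{m+1}.$$
Its $r$th *link* is the bijection $\tau_r^{\xi_{i(r)}}:F_{u,r}\to F_{v,r}$. Its message is 1 at $(r,a,a')$ exactly when this link sends $a$ to $a'$.

Let $H$ be the multigraph of open boxes on $[M]$, with labels forgotten. Let $H_1$ be the component of node 1. We call a trial:

- *idle* if no box is faulty and $2\notin H_1$;
- *good* if no box is faulty, $H_1$ is a tree containing 2, and its path from 1 to 2 has at least $L$ edges;
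- *bad* otherwise.

Parallel edges count as a cycle. These three events do not depend on $b$.

**Lemma 2.** *$\Pr(\text{bad})\le1/(2kN)$ and $\Pr(\text{good})\ge k/N$.*

*Proof:* Some box is faulty with probability at most $3\eta M^2(m+1)=1/M$. Put $\lambda=M(m+1)\Pr(\text{open})$, so that $1-2\gamma\le\lambda\le1-\gamma$. The expected number of open paths of length $l$ from 1 to 2 is
$$(M-2)(M-3)\cdots(M-l)\,(\lambda/M)^l\le\lambda^l/M. \tag{1}$$

An *extension* of such a path is a trail of $j\ge1$ further open boxes. It starts on the path, visits $j-1$ new nodes, and ends at a node already used by the path or the trail.

If $H_1$ contains a cycle, every open path from 1 to 2 has an extension. To see this, extend the path to a spanning tree of $H_1$ and pick an edge outside the tree. Walk in the tree from the path to one end of that edge, cross it, and walk in the tree toward the path until a used node is reached.

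Let $Z$ count the pairs consisting of a path and an extension. Using $(l+1)(l+j)\le4l^2j$,
$$\mathbb EZ\le\frac1{M^2}\sum_{l,j\ge1}(l+1)(l+j)\lambda^{l+j}\le\frac4{M^2}\cdot\frac2{\gamma^3}\cdot\frac1{\gamma^2}=\frac1M .$$
A bad trial has a faulty box, an open path from 1 to 2 shorter than $L$, or $Z\ge1$. Hence
$$\Pr(\text{bad})\le\frac{L+2}M\le\frac{2L}M=\frac1{2kN}.$$

Now let $Z'$ count the open paths from 1 to 2 with length in $[L,1/(4\gamma)]$. There are at least $1/(8\gamma)$ such lengths. For each of them, the left side of (1) is at least
$$M^{-1}(1-l^2/M)(1-2\gamma l)\ge\frac1{4M}.$$
Also $Z'\le\mathbf 1[\text{good}]+\mathbf 1[\text{some box is faulty}]+Z$. Therefore
$$\Pr(\text{good})\ge\frac1{32\gamma M}-\frac2M\ge\frac1{64\gamma M}=\frac kN .\qquad\square$$

In a good trial, exactly one edge of the path from 1 to 2 meets node 2. So the vectors $\xi$ along the path sum to $(x,b)$, where $x\in\mathbb F_2^m$ is determined by the labels.

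**Lemma 3.** *Condition on $H$ and on the absence of faulty boxes.*

*(i) If the trial is idle, the law of its view does not depend on $b$.*

*(ii) If the trial is good, then $x$ is within $e^{-k}$ of uniform. The view determines $f(x,b)$, and it can be generated from $f(x,b)$ by a random procedure that does not depend on $b$.*

*Proof:* The *transcript* lists, for each pair of nodes, the multiset of messages of its open boxes. A *gauge transformation* permutes the points within each frame, fixes the start and end frames pointwise, and preserves the wires. It acts on transcripts by relabelling the endpoints of links.

We claim that, given the status of every box, the law of the view depends only on the transcript up to gauge transformations. The sets of surviving indices in different boxes are independent. Their laws depend only on the statuses and, by Lemma 1(ii), are invariant under permutations of the terminals. By Lemma 1(iv), we may replace the message of every closed box by zero without changing the view. Parallel boxes can be exchanged by an automorphism. So the law depends only on the transcript. Finally, by Lemma 1(ii), a gauge transformation extends to an automorphism of the trial. This automorphism preserves zero messages and the laws of the surviving indices, which proves the claim.

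Given $H$, the sets of open labels on different pairs of nodes are independent. Each is a uniform set of the prescribed size.

(i) Fix the labels. The bit $b$ affects only the links with $i(r)=m+1$. Such a link is $\tau_r^b$ on boxes that meet node 2, and the identity elsewhere. For each such $r$, apply $\tau_r$ to the frames $F_{v,r}$ of all nodes $v\ne2$ in the component of 2. Node 1 is not in that component, so no wire is affected. This gauge transformation sends the transcript for $b=0$ to the one for $b=1$.

(ii) The vector $x$ is a sum of at least $L$ independent uniform elements of $\{e_0,\dots,e_m\}$. The nontrivial Fourier coefficients of its law are at most $(1-2/(m+1))^L\le e^{-2(m+k)}$ in absolute value. Its distance from uniform is thus at most $2^{m/2}e^{-2(m+k)}\le e^{-k}$.

Since $\tau_r^2=\mathrm{id}$, the $r$th links along the path compose to the value of instruction $r$ on the input $(x,b)$. By Lemma 1(iii), the observer can read these links. Composing them with the wires evaluates every program and gives $f(x,b)$.

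Now take two choices of the labels in $H_1$ and of the bit $b$ that give the same value $f(x,b)$. Keep the labels outside $H_1$ fixed. The open boxes outside $H_1$ do not meet node 2, so their messages agree under the two choices.

For each program, consider its start and end frames and the frames $F_{v,r}$ with $v\in H_1$ and $r$ in that program. Joined by links and wires, these frames form a tree. Let $c_F$ and $c'_F$ be the composite bijections from the start frame to the frame $F$ under the two choices.

The permutations $c'_Fc_F^{-1}$ carry each link and wire of the first choice to the corresponding one of the second. They are the identity on the start frame. They are also the identity on the end frame, because the output bits agree. Together with the identity on all other frames, they form a gauge transformation between the two transcripts.

Hence the law of the view depends only on $H$, the labels outside $H_1$, and $f(x,b)$. Those labels are independent of $x$, and their law does not depend on $b$. □

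### C. The Hardness Theorem

**Theorem 2.** *Fix a rational $s\in(0,1)$. Given $f$ as above and $k$ in unary, one can construct in polynomial time a gadget whose views at rate $s$ satisfy*
$$\Delta(X_0,X_1)-4e^{-k}\ \le\ \Delta(\nu_0,\nu_1)\ \le\ \frac1{2k}+N\big(\Delta(X_0,X_1)+2e^{-k}\big),$$
*where $N$ is polynomial in $m$ and $k$.*

*Proof:* Take $N$ disjoint trials, each tagged by its own unary relation. By Lemma 3, the two views of one trial are at distance at most $\Pr(\text{bad})+\Delta(X_0,X_1)+2e^{-k}$. Summing over the trials and using Lemma 2 gives the upper bound.

By Lemma 2, some trial is good with probability at least $1-e^{-k}$. The observer can recognize the first good trial and read $f(x,b)$ from it. This function of the view has a law within $2e^{-k}$ of that of $X_b$, which gives the lower bound. □

**Theorem 3.** *Fix $\theta\in(0,1)$, $\varepsilon>0$, and rationals $s_a,s_u\in(0,1]$ that are not both 1. There is a deterministic polynomial-time map from instances of $\mathrm{SD_{BP}}$ to graphs that sends far instances to exposed graphs and close instances to $\varepsilon$-protected graphs. A single attack, which is not given $G$, succeeds on all of these exposed graphs.*

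*Proof:* Let $k$ be the length of the instance, increased to a sufficiently large constant if necessary. Apply Fact 2 with $\kappa=2k$. Then apply Fact 3 to the function that, on input $(x,b)$, runs the $b$th polarized sampler on $x$. Include the randomness of the encoding in $x$.

The encoding preserves total variation distance. So we obtain a function $f$ of size $k^{O(1)}$ with $\Delta(X_0,X_1)\ge1-4^{-k}$ in the far case and $\Delta(X_0,X_1)\le4^{-k}$ in the close case. Theorem 2 gives a gadget of size $k^{O(1)}$ that is $k$-revealing or $k$-hiding, respectively. Theorem 1 completes the proof. □

## VI. Completeness of RD Quantification

We now show that quantification is no harder than $\mathsf{SZK_L}$, with or without seeds.

**Theorem 4.** *Fix $\theta$ and rational sampling probabilities.*

*(i) Gap-RD reduces to $\mathrm{SD_{BP}}$ by a Karp reduction.*

*(ii) For each fixed $\delta>0$, $\mathrm{RD}_\theta(G,S)$ can be computed to additive error $\delta$ in polynomial time with an oracle for $\mathrm{ED_{BP}}$.*

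*Proof:* Let $I$ be uniform in $V_\theta$. Let $O$ consist of $G^a$, $G^u$, the seed pairs and $\pi_a(I)$. Let $Y=\pi_u(I)$, written in binary, and let $P$ be the conditional law of $Y$ given $O$. Each value of $\sigma$ can be optimized separately, so
$$\mathrm{RD}_\theta(G,S)=\mathbb E\max_yP(y).$$

The pair $(O,Y)$ has a polynomial-size BP sampler with exponentially small error. Indeed, define each permutation by the ranks of long random keys. Select $I$ and the sampled edges by comparing long random strings with fixed thresholds. Every output bit is then computable in logarithmic space with read-only access to the random bits. The resulting errors in distances and entropies are exponentially small, and we ignore them.

(i) Let $r$ be a uniform binary vector, and put $X_b=(O,r,\langle r,Y\rangle\oplus b)$. With $\hat P(r)=\sum_yP(y)(-1)^{\langle r,y\rangle}$, we have $\Delta(X_0,X_1)=\mathbb E|\hat P(r)|$. Fourier inversion and Parseval's identity give
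$$\max_yP(y)\le\mathbb E_r|\hat P(r)|\le\Big(\sum_yP(y)^2\Big)^{1/2}\le\big(\max_yP(y)\big)^{1/2}.$$
Thus $\mathrm{RD}_\theta\le\Delta(X_0,X_1)\le\sqrt{\mathrm{RD}_\theta}$. The two cases give distance at least $2/3$ or at most $1/3$, and Fact 2 absorbs the sampling error.

(ii) Choose a constant $d$ with $2^{-d/2}\le\delta/3$. Let $\Phi$ be a uniform linear map into $\mathbb F_2^d$, and let $P^\Phi$ be the image of $P$ under $\Phi$. Put
$$\chi=\sum_{y\ne y':\ \Phi y=\Phi y'}P(y)P(y'),$$
so that $\mathbb E\chi\le2^{-d}$. Every atom $a$ of $P^\Phi$ satisfies $a^2\le a\max P+\chi$, and hence $a\le\max P+\sqrt\chi$. Also $\max P^\Phi\ge\max P$. So $\mathbb E\max P^\Phi$ is within $\delta/3$ of $\mathrm{RD}_\theta$.

For a dyadic vector $c\in[0,1]^{2^d}$, let $B_c$ be a bit that equals 1 with probability $c_{\Phi Y}$. Writing $\mathrm{Ent}$ for Shannon entropy and $\psi$ for the binary entropy function,
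$$\mathbb E\,\psi(\langle c,P^\Phi\rangle)=\mathrm{Ent}(B_c,O,\Phi)-\mathrm{Ent}(O,\Phi). \tag{2}$$
The oracle gives each entropy to any fixed accuracy: compare many independent copies of the sampler with uniform strings of each length.

We claim that the functions $z\mapsto\psi(\langle c,z\rangle)$ span a dense subspace of the continuous functions on the probability simplex in $\mathbb R^{2^d}$. Suppose a finite signed measure $\mu$ annihilates all of them. By continuity, it does so for all $c\in[0,1]^{2^d}$. Put $c=\frac13\mathbf 1+tv$ and differentiate $j$ times at $t=0$. This gives
$$\psi^{(j)}(1/3)\int\langle v,z\rangle^j\,d\mu(z)=0\qquad\text{for all }v\text{ and all }j\ge0 .$$
No $\psi^{(j)}(1/3)$ vanishes. This is immediate for $j\le1$, and for $j\ge2$ the derivative is a nonzero multiple of $(-1)^j+2^{1-j}$. Powers of linear forms span the polynomials, so $\mu=0$. The Hahn–Banach and Riesz theorems now give the claim.

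Consequently, some fixed finite rational combination of these functions approximates $\max_jz_j$ uniformly within $\delta/3$. By (2), its expectation at $z=P^\Phi$ can be computed within $\delta/3$. □

**Corollary 1.** *Fix $\theta\in(0,1)$ and rationals $s_a,s_u\in(0,1]$ that are not both 1. The following hold both for general seed sets and for $S=\emptyset$.*

*(i) Gap-RD is $\mathsf{SZK_L}$-complete under Karp reductions.*

*(ii) For each fixed $\delta\in(0,1/2)$, estimating $\mathrm{RD}_\theta$ to additive error $\delta$ is polynomial-time Turing equivalent to $\mathrm{SD_{BP}}$.*

*(iii) For each fixed $\varepsilon\in(0,1)$, computing a number between $\mathrm{RD}_\theta$ and $n^{1-\varepsilon}\,\mathrm{RD}_\theta$ is $\mathsf{SZK_L}$-hard.*

*Proof:* An exposed graph has $\mathrm{RD}_\theta(G)\ge1-1/n$. An $(\varepsilon/2)$-protected graph has $\mathrm{RD}_\theta(G)\le n^{\varepsilon/2-1}/\theta$. Combine Theorems 3 and 4 with Fact 1. □

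Statistical zero knowledge is contained in coAM [26]. So Gap-RD is not NP-hard under Karp reductions unless the polynomial hierarchy collapses [27].

**Remark.** Suppose $\mathsf{SZK_L}\not\subseteq\mathsf{BPP}$. Then every efficiently checkable sufficient condition for de-anonymizability fails on some exposed graphs. Likewise, every efficiently checkable sufficient condition for privacy fails on some protected graphs. This covers conditions based on degrees, as in [1], and on any other efficiently computable statistics.

## VII. Hardness at All Sampling Probabilities

The graphs of Theorem 3 are tuned to the rate $s$. One might therefore still hope to locate, approximately, the rate at which a graph becomes vulnerable. We exclude this under a lattice assumption.

Let $q$ be the least prime above $k^{20}$, and let $d=k^2$. Let $\mathbf A\in\mathbb F_q^{d\times k}$ and $z\in\mathbb F_q^k$ be uniform. Let $e$ have independent rounded Gaussian entries of standard deviation $\sqrt k$. The *LWE assumption* that we use states that $(\mathbf A,\mathbf Az+e)$ is computationally indistinguishable from $(\mathbf A,u)$ with $u$ uniform. It follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors [28].

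**Theorem 5.** *Fix $\theta\in(0,1)$ and $\varepsilon>0$, and assume LWE. There are two polynomial-time samplable, computationally indistinguishable graph ensembles $\mathcal P_k$ and $\mathcal E_k$, on $n=k^{O(1)}$ users, such that the following hold for all fixed rationals $s_a,s_u\in(0,1]$ that are not both 1.*

*(i) Except with negligible probability, $G\sim\mathcal P_k$ is $\varepsilon$-protected and $G\sim\mathcal E_k$ is exposed.*

*(ii) For $G\sim\mathcal E_k$, every polynomial-time attack de-anonymizes at most $(\Lambda+1)n^\varepsilon+o(1)$ users in expectation. This holds even if the attack is given $G$ and chooses its $\Lambda$ seeds from $G$.*

*Proof:* For $a\in\mathbb F_q$, let $|a|$ be its cyclic distance from 0. Put $h=\lceil q^{5/2}\rceil$. Given $(\mathbf A,u)$, represent the linear system $v=\mathbf Az$, in the variables $v$ and $z$, as in Section IV-A. Name every variable and equation separately. Attach $h+q$ new elements, called *slots*, to each point $(v_i,a)$.

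For $y\in\mathbb F_q^d$, let $Y(y)$ mark $h+|a-y_i|$ of the slots at $(v_i,a)$. The gadget has $Y_0=Y(0)$ and $Y_1=Y(u)$. It has polynomial size and does not depend on $s$. Apply Theorem 1 to it. Let $\mathcal P_k$ be the resulting ensemble when $u=\mathbf Az+e$, and $\mathcal E_k$ the ensemble when $u$ is uniform. The two are indistinguishable by assumption.

The slots at one point are interchangeable. So the view of $Y(y)$ is a function of the independent counts
$$N_{i,a}\sim\mathrm{Bin}(h+|a-y_i|,\ s).$$

*The ensemble $\mathcal P_k$.* Except with negligible probability, $|e_i|\le k$ for all $i$. Translation by a solution shows that $Y(u)$ and $Y(e)$ give views with the same law. By unimodality, $\Delta(\mathrm{Bin}(j,s),\mathrm{Bin}(j+1,s))$ is at most the largest atom of $\mathrm{Bin}(j,s)$. The numbers of marks of $Y(e)$ and $Y(0)$ at any point differ by at most $k$. Therefore
$$\Delta(\nu_0,\nu_1)\le\frac{dqk}{\sqrt{hs(1-s)}}=O(k^3q^{-1/4})=O(k^{-2}).$$
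The gadget is $k$-hiding for large $k$.

*The ensemble $\mathcal E_k$.* Except with probability $q^k(1/4+1/q)^d$, which is negligible, every vector $u-\mathbf Az$ has a coordinate of size greater than $q/8$.

Let $\omega=\exp(2\pi\sqrt{-1}/q)$. Under $Y(y)$, the statistic $\sum_aN_{i,a}\omega^a$ has mean
$$s\,\omega^{y_i}\sum_a|a|\omega^a=-(1+o(1))\frac{sq^2}{\pi^2}\,\omega^{y_i}.$$
It is a sum of at most $q(h+q)$ independent terms of modulus at most 1. By Hoeffding's inequality, the arguments of these statistics determine every $y_i$ to within $q/16$, except with probability $e^{-\Omega(\sqrt q)}$.

Changing the origins shifts these estimates by a vector in the column space of $\mathbf A$. The observer outputs 0 exactly when the estimated vector is within $q/16$, in every coordinate, of some vector in that space. This is correct whenever the estimates are accurate. So the gadget is $k$-revealing for large $k$, and Theorem 1 gives (i).

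For (ii), consider the following test on a graph. Simulate the sampling and the attack, choose a uniform user, and accept if that user is de-anonymized. By (i), the test accepts under $\mathcal P_k$ with probability at most $(\Lambda+1)n^{\varepsilon-1}$ plus a negligible term. By indistinguishability, the same holds under $\mathcal E_k$. Multiplying by $n$ proves (ii). □

## VIII. Conclusion

We determined the worst-case complexity of quantifying the relative de-anonymizability of a given graph. Without noise the task reduces to graph isomorphism. With any fixed rational amount of sampling noise, its gap version is complete for $\mathsf{SZK_L}$, and even a factor-$n^{1-\varepsilon}$ approximation is $\mathsf{SZK_L}$-hard. Under LWE, hardness holds with graphs that do not depend on the sampling probabilities, and vulnerability to unbounded attacks can differ almost maximally from vulnerability to efficient ones. Under these assumptions, an accurate and efficient quantification must restrict the class of graphs that it handles.

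Three questions remain open. Our hardness results require $\theta<1$, so the case in which every user is a target is not covered. Our successful attack is not the edge-difference minimizer studied in [1], and we do not classify the complexity of predicting that particular attack. Finally, we do not know whether Theorem 5 can be based on the hardness of $\mathsf{SZK_L}$ alone.
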